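\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Entailment Cones without Symmetry\\ and beyond Constant Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested geodesic cones are a standard way to represent a hierarchy in a continuous space. Ganea, B\'ecigneul and Hofmann found the widest such cones in Euclidean and hyperbolic space under four assumptions: axial symmetry, rotation invariance, continuity and transitivity. We first remove both symmetry assumptions. In any Hadamard manifold, every continuous transitive family of convex cones avoiding a compact hole is contained in the shadow cones of the hole. Second, for smooth strictly convex holes we give a curvature condition that is necessary and sufficient for a largest family to exist. It holds for all balls exactly in dimension two and in constant curvature. Third, we solve the axially symmetric problem in all symmetric Hadamard manifolds. In complex, quaternionic and octonionic hyperbolic space the optimal half-aperture at distance $r$ from the origin is $\arcsin(K/\sinh 2r)$. In non-flat spaces of higher rank every cone collapses to a ray.
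\end{abstract}

\section{Introduction}

Taxonomies, entailment relations and directed acyclic graphs all describe partial orders. A common way to embed such data is to attach a region to each point of a space, and to place the descendants of a concept inside its region. Order embeddings \citep{vendrov} use translates of an orthant. Hyperbolic space is better suited to trees \citep{nickel}, and \citet{ganea} equipped it with geodesic \emph{entailment cones}, which are now also used in vision-language models \citep{desai,phyclip}.

The main theorem of \citet{ganea} determines the shape of these cones. Suppose that the cone at a point $x$ of the Poincar\'e ball is symmetric about the outward radial ray, and that its half-aperture $\psi$ is a continuous function of $\|x\|$. Transitivity then forces $\frac{\|x\|}{1-\|x\|^2}\sin\psi$ to be non-increasing. So a ball around the origin must be removed, and the widest choice outside this hole is
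\begin{equation}\label{eq:ganea}
\psi(x)=\arcsin\big(K(1-\|x\|^2)/\|x\|\big).
\end{equation}

Later work has reinterpreted this formula and produced further examples. \citet{suzuki} identified the resulting order with inclusion of disks on a sphere. \citet{yu} recognized the cones as the penumbral shadows cast by a ball-shaped light source, and obtained transitive cones from other convex light sources. There are also transitive families whose regions are not geodesic cones, such as the umbral cones of \citet{yu} and the radial-gap regions characterized by \citet{gao}.

To our knowledge, two questions have been left open. First, Eq.~\ref{eq:ganea} is only known to be optimal among symmetric competitors. One might hope to gain room by tilting the cones, flattening them, or widening them in some parts of the space. Second, these results concern constant curvature, whereas graphs are also embedded in complex hyperbolic space \citep{xiao}, in products \citep{gu} and in symmetric spaces of higher rank \citep{lopez}. We address both questions:
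\begin{itemize}
\item We prove that continuity and transitivity alone confine cones that avoid a compact hole to the shadows of that hole, in any Hadamard manifold (Theorem~\ref{thm:shadow}). This is a converse to the construction of \citet{yu}. It yields the monotonicity law and the optimality theorem of \citet{ganea} with neither symmetry assumption.
\item For smooth strictly convex holes, we characterize by a curvature condition when a largest family of cones exists (Theorem~\ref{thm:criterion}).
\item We find the largest axially symmetric cones in every symmetric Hadamard manifold (Theorem~\ref{thm:symmetric}). They have a closed form in rank one, and they degenerate in non-flat spaces of higher rank.
\end{itemize}

\section{Mathematical preliminaries}

We collect the classical facts that the proofs rely on.

\paragraph{Notations.} We write $\inp{\cdot}{\cdot}$ and $|\cdot|$ for the Riemannian inner product and norm, and $\|\cdot\|$ for the Euclidean norm of a point in a ball model. The geodesic with initial velocity $v$ is $\gamma_v$, and $d_q:=d(q,\cdot)$. When an origin $O$ is fixed, $r:=d_O$. We set $\R_+:=[0,\infty)$.

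\subsection{Differential geometry}

\paragraph{Hadamard manifold.} Throughout, $\M$ is a complete, simply connected Riemannian manifold of non-positive sectional curvature and dimension $n\ge2$. Each $\exp_x$ is a diffeomorphism, and the distance to a closed convex set is a convex function \citep{bridson}. We call a compact convex domain \emph{smooth and strictly convex} if its boundary is smooth and the form $\II(v,w):=\inp{v}{\nabla_w\nu}$ is positive definite, where $\nu$ is the outer unit normal. Closed balls of positive radius are examples.

\paragraph{Jacobi fields.} Variations of a geodesic $\gamma$ through geodesics correspond to solutions of $J''+R(J,\dot\gamma)\dot\gamma=0$. The operator $R(\cdot,\dot\gamma)\dot\gamma$ is symmetric, so $\inp{J}{N'}-\inp{J'}{N}$ is constant for any two solutions $J,N$. In $\M$, a non-zero solution vanishes at most once.

\paragraph{Invariant sets.} We use the following result of \citet{nagumo}; see also \citet{brezis}.

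\textit{Theorem}: Let $X$ be a smooth vector field on a manifold and $P$ a closed subset. Suppose that each $y\in P$ satisfies $\operatorname{dist}(y+hX(y),P)=o(h)$ as $h\downarrow0$, in a chart around $y$. Then every forward integral curve of $X$ that starts in $P$ stays in $P$ for as long as it exists.

\paragraph{Local convexity.} A closed, connected, locally convex subset of Euclidean space is convex \citep{tietze}. By central projection, the same holds for compact subsets of an open hemisphere.

\subsection{Symmetric spaces}\label{ssec:symmetric}

Up to scaling, a Hadamard manifold that is a symmetric space belongs to one of three classes \citep{helgason}.

\paragraph{Constant curvature.} These are $\R^n$ and the Poincar\'e ball $\D^n$, in which $\sinh r=2\|x\|/(1-\|x\|^2)$. In the Klein model of $\D^n$, geodesics are straight chords of the unit ball.

\paragraph{Other spaces of rank one.} These are the hyperbolic spaces $\KK\mathrm H^m$, $m\ge2$, over the complex numbers, the quaternions, or the octonions ($m=2$ only); see \citet[\S19]{mostow}. We normalize the curvature to range over $[-4,-1]$. The \emph{$\KK$-line} of a unit tangent vector $w$ is the span of $w$ and the $(-4)$-eigenspace of $R(\cdot,w)w$. It is tangent to a totally geodesic submanifold of constant curvature $-4$, and parallel transport preserves $\KK$-lines. For $w\neq0$, let $\Pi_w$ be the orthogonal projection onto the $\KK$-line of $w/|w|$. For $d=d_q$ and $w=\nabla d$, the Jacobi equation gives
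\begin{equation}\label{eq:hessian}
\nabla_vw=\coth(d)\,v+\tanh(d)\,\Pi_wv-2\coth(2d)\inp{v}{w}w .
\end{equation}

Given a unit vector $v$, the tangent space can be identified with $\KK\times\KK^{m-1}$ so that $v=(1,0)$ and each set $\{(c,ac):c\in\KK\}$, $a\in\KK^{m-1}$, is a $\KK$-line. The projection of $v$ onto this line is $(1,a)/(1+|a|^2)$. We split scalars into real and imaginary parts as $\xi=\xi_0+\xi_*$, and write vectors as $w=(w_0+w_*,w_1)$. Then
\begin{equation}\label{eq:projection}
|w|^2\,\Pi_wv=\big(w_0^2+|w_*|^2,\ w_1(w_0-w_*)\big).
\end{equation}
For $a,b\in\KK^{m-1}$ and $\xi\in\KK$ we will only need the identities
\begin{equation}\label{eq:algebra}
|a\xi|=|a||\xi|,\qquad \inp{a}{a\xi}=\xi_0|a|^2,\qquad \inp{a\xi}{b}=\inp{a}{b\bar\xi},
\end{equation}
which also hold for octonions.

\paragraph{Higher rank.} In a non-flat space of rank at least two, any two points lie in a complete totally geodesic submanifold homothetic to $\D^2\times\R$. Indeed, the direction joining them lies in a maximal abelian subspace $\mathfrak a$, in which we include any Euclidean factor. Choose a root $\alpha$, with dual vector $e_\alpha\in\mathfrak a$. The direction is in the span of $e_\alpha$ and some non-zero $e\in\ker\alpha$, and $e$ commutes with a copy of $\mathfrak{sl}_2(\R)$ attached to $\alpha$.

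\section{Entailment Cones in Hadamard Manifolds}

We now define entailment cones with no reference to an axis or an origin, and determine how wide they can be.

\paragraph{Cone fields.} Fix a non-empty compact set $H\subset\M$, the \emph{hole}, and let $\Omega:=\M\setminus H$. A \emph{cone field} assigns to each $x\in\Omega$ a closed convex cone $S_x\neq\{0\}$ in $T_x\M$, possibly with empty interior. As in \citet{ganea}, we put $\fS_x:=\exp_x(S_x)$. We call $S$ an \emph{entailment field} if it has the following two properties.

{\bf 1) Continuity.} The set of unit vectors of $S_x$ depends continuously on $x$ in the Hausdorff distance.

{\bf 2) Transitivity.} For all $x\in\Omega$,
\begin{equation}
y\in\fS_x\quad\Longrightarrow\quad y\in\Omega\ \text{ and }\ \fS_y\subseteq\fS_x .
\end{equation}

An entailment field is \emph{optimal} if, at every point, it contains every other entailment field with the same hole.

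\paragraph{Shadow cones.} The natural candidate is the penumbral construction of \citet{yu}, with the hole as light source:
\begin{equation}
D_x:=\{c\,\nabla d_q(x):\ q\in H,\ c\ge0\},\qquad \fD_x:=\exp_x(D_x).
\end{equation}
Thus a non-zero $v$ belongs to $D_x$ exactly when $\gamma_v(-t)\in H$ for some $t>0$. The family $D$ always has property 1, and $\fD_x\subset\Omega$ when $H$ is convex.

\paragraph{Optimality without symmetry.} Transitivity speaks about what lies ahead of a point. Our starting observation is that, combined with continuity, it also controls what lies behind.

\begin{lemma}\label{lem:backward}
(Backward extension) Let $S$ be an entailment field, $v\in S_x$ a unit vector and $T>0$. If $\gamma_v([-T,0])\subset\Omega$, then $\dot\gamma_v(-T)\in S_{\gamma_v(-T)}$.
\end{lemma}
\begin{proof}
See appendix~\ref{app:backward}.
\end{proof}

A backward geodesic could in principle escape to infinity. A connectedness argument rules this out.

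\begin{theorem}\label{thm:shadow}
(Shadow bound) Let $H$ be any non-empty compact subset of a Hadamard manifold. Every entailment field with hole $H$ satisfies
\begin{equation}
\fS_x\subseteq\fD_x\qquad\text{for all }x\in\Omega .
\end{equation}
\end{theorem}
\begin{proof}
See appendix~\ref{app:shadow}.
\end{proof}

In particular, $y\in\fS_x$ always defines a partial order. If two distinct points lay in each other's cones, the whole geodesic through them would miss $H$.

\begin{corollary}\label{cor:optimal}
Let $H$ be convex. An optimal field exists if and only if $D$ is an entailment field, and it then equals $D$. This is always the case in $\R^n$ and in $\D^n$.
\end{corollary}

\begin{corollary}\label{cor:monotone}
Let $\M$ have constant curvature $-b^2$, and put $\sigma(t):=\sinh(bt)$ if $b>0$ and $\sigma(t):=t$ if $b=0$. For any entailment field with hole $\{r\le\rho\}$, the function
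\begin{equation}
h(t):=\sigma(t)\max\{\sin\angle(v,\nabla r):\ r(x)=t,\ v\in S_x,\ |v|=1\}
\end{equation}
is non-increasing on $(\rho,\infty)$ and at most $\sigma(\rho)$. The optimal field has axis $\nabla r$ and half-aperture $\arcsin(\sigma(\rho)/\sigma(r))$.
\end{corollary}
\begin{proof}
See appendix~\ref{app:corollaries} for both corollaries.
\end{proof}

For the hole $\{\|x\|\le\epsilon\}$ in $\D^n$, the optimal field is given by Eq.~\ref{eq:ganea} with $K=\epsilon/(1-\epsilon^2)$. Axial symmetry and rotation invariance are therefore consequences of optimality. Appendix~\ref{app:corollaries} also shows that the horospherical penumbral cones of \citet{yu} are optimal when the hole is a horoball.

Continuity cannot be dropped. In $\R^n$, with $H$ a ball around $0$, let $S_x$ be the closed orthant with the same coordinate signs as $x$, counting zero as positive. This field is transitive, and its cones do not narrow at infinity.

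\paragraph{Existence of optimal cones.} In variable curvature the shadows need not be nested. Let $H$ be smooth and strictly convex. For a unit vector $v$ tangent to $\partial H$, let $\nu_v(t)$ be the parallel transport of the outer normal along $\gamma_v$.

\begin{theorem}\label{thm:criterion}
(Curvature criterion) A smooth strictly convex hole $H$ admits an optimal entailment field if and only if
\begin{equation}\label{eq:criterion}
R\big(\nu_v(t),\dot\gamma_v(t)\big)\dot\gamma_v(t)\in\R\,\nu_v(t)
\end{equation}
for all unit vectors $v$ tangent to $\partial H$ and all $t\ge0$.
\end{theorem}
\begin{proof}
See appendix~\ref{app:criterion}.
\end{proof}

\begin{corollary}\label{cor:rigid}
(i) If $n=2$, every smooth strictly convex hole admits an optimal field.

(ii) If the metric is $dr^2+\varphi(r)^2g_{\mathbb S^{n-1}}$, the hole $\{r\le\rho\}$, $\rho>0$, admits an optimal field. It has axis $\nabla r$ and half-aperture $\arcsin(\varphi(\rho)/\varphi(r))$.

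(iii) Let $n\ge3$ and $\rho>0$. All closed balls of radius $\rho$ admit an optimal field if and only if $\M$ has constant curvature.
\end{corollary}
\begin{proof}
See appendix~\ref{app:rigid}.
\end{proof}

The convexity step in the proof of Theorem~\ref{thm:criterion} is modelled on the contact structure of the space of light rays \citep{low,hedicke}. Part (iii) is in the tradition of Cartan's axiom of planes, and its last step is classical. A related rigidity phenomenon, for kernels of star-shaped sets, is studied in \citet{kernel}.

\paragraph{Closed form expression in symmetric spaces.} Let $\M$ be a symmetric space and $H=\{r\le\rho\}$ with $\rho>0$. By homogeneity and Corollary~\ref{cor:rigid}, there is no optimal field unless the curvature is constant. We therefore restore axial symmetry. A field is \emph{round} if
\begin{equation}
S_x=\{v:\ \inp{v}{\nabla r}\ge|v|\cos\psi(x)\}
\end{equation}
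for some function $\psi:\Omega\to[0,\pi/2]$. We do not require $\psi$ to depend only on $r$.

\begin{theorem}\label{thm:symmetric}
(Optimal round cones) Let $\M$ be a symmetric Hadamard manifold, normalized as in Section~\ref{ssec:symmetric}.

(a) If $\M$ is $\R^n$, $\D^n$ or $\KK\mathrm H^m$, let $\sigma(r)$ be $r$, $\sinh r$ or $\sinh 2r$ respectively. Then
\begin{equation}\label{eq:closed}
\psi(x)=\arcsin\frac{\sigma(\rho)}{\sigma(r(x))}
\end{equation}
defines an entailment field, and it contains every round entailment field. Moreover, a continuous half-aperture of the form $\tilde\psi(r)$ defines an entailment field if and only if $\sigma(r)\sin\tilde\psi(r)$ is non-increasing.

(b) In every other case, the only round entailment field is $\psi\equiv0$.
\end{theorem}
\begin{proof}
See appendices~\ref{app:rankone} and~\ref{app:higher}.
\end{proof}

The difficult part of (a) is transitivity in $\KK\mathrm H^m$. There the cones of Eq.~\ref{eq:closed} are strictly smaller than the shadows, and a ray of $\fS_x$ need not stay tangent to the cones through which it passes.

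\section{Learning with entailment cones}

We briefly describe what the results mean for the design of embedding models.

\paragraph{Real hyperbolic space.} Once a convex hole is fixed, learning the axes or the shapes of the cones cannot enlarge any cone beyond its shadow, unless continuity or transitivity is given up.

\paragraph{Complex hyperbolic space.} Use the unit ball of $\mathbb C^m$, with Hermitian product $(y,x)=\sum_jy_j\bar x_j$ and $\|x\|=\tanh r$. Then $\sinh2r=2\|x\|/(1-\|x\|^2)$, so Eq.~\ref{eq:closed} takes exactly the form of Eq.~\ref{eq:ganea}. Only the angle $\Xi(x,y)$ between the axis at $x$ and the geodesic to $y$ changes. Moving $x$ to the origin by an automorphism of the ball gives
\begin{equation}
\cos\Xi(x,y)=\frac{1}{\|x\|\tanh d(x,y)}\operatorname{Re}\frac{(y,x)-\|x\|^2}{1-(y,x)} .
\end{equation}
With this angle, the pairs on which the energy $\max(0,\Xi(x,y)-\psi(x))$ of \citet{ganea} vanishes again form a partial order.

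\paragraph{Products and matrix spaces.} Part (b) of Theorem~\ref{thm:symmetric} covers Riemannian products of hyperbolic spaces, as well as positive definite matrices with the affine-invariant metric and Siegel spaces, in matrix size at least two. No non-zero continuous aperture formula is transitive in these spaces. Cones defined factor by factor, as in \citet{phyclip}, are not round and are not affected.

\section{Conclusion}

Continuity and transitivity suffice to bound entailment cones by the shadows of their hole, and curvature decides whether this bound is attained. Among symmetric Hadamard manifolds, non-trivial round cones exist exactly in the flat and rank-one cases, where the widest ones have a closed form. Our results concern the geometry of the cones, and we have not tested them experimentally. We leave open the description of the maximal non-round fields when Eq.~\ref{eq:criterion} fails.

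\appendix

\section{Proof of Lemma~\ref{lem:backward}}\label{app:backward}

\begin{proof}
Let $z:=\gamma_v(1)$. On $\Omega':=\Omega\setminus\{z\}$ consider the smooth vector field $X:=\nabla d_z$ and the set
\[
P:=\{y\in\Omega':z\in\fS_y\}=\{y\in\Omega':-X(y)\in S_y\}.
\]
It contains $x$, and it is closed in $\Omega'$ by continuity. The integral curve of $X$ from $x$ is $t\mapsto\gamma_v(-t)$, and the lemma asserts that $\gamma_v(-T)\in P$. So it is enough to check the hypothesis of Nagumo's theorem.

Fix $y\in P$. Let $V(q)$ be the nearest point to $-X(q)$ in $S_q$. The cones are closed, convex and vary continuously, so $V$ is continuous. Also $V(y)=-X(y)$. On a small closed coordinate ball $B\subset\Omega'$ centered at $y$ we have, uniformly in $q$,
\[
\exp_q(hV(q))=q+hV(q)+O(h^2).
\]
For small $h>0$, the continuous map $q\mapsto y+q-\exp_q(hV(q))$ therefore sends $B$ into itself. By Brouwer's theorem it has a fixed point $q_h$, which means that $\exp_{q_h}(hV(q_h))=y$. Hence $y\in\fS_{q_h}$. Transitivity gives $z\in\fS_y\subseteq\fS_{q_h}$, so $q_h\in P$. Finally $q_h\to y$ as $h\downarrow0$, and so
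\[
q_h=y-hV(q_h)+O(h^2)=y+hX(y)+o(h).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:shadow}}\label{app:shadow}

\begin{proof}
Let $E_x$ be the set of unit vectors of $S_x$, and $E:=\bigcup_xE_x$. This is a closed subset of the unit tangent bundle of $\Omega$. Call $v\in E$ \emph{free} if $\gamma_v(\R)$ misses $H$. The forward half of $\gamma_v$ always misses $H$, so we have to show that no vector is free. We first prove the following fact.

\medskip
$(*)$ \emph{If free vectors $v_i$ converge to $v$ in the unit tangent bundle of $\M$, then $\gamma_v(\R)$ misses $H$.}
\medskip

Since $H$ is compact, $\gamma_v(-T)\in\Omega$ for all large $T$. Lemma~\ref{lem:backward} gives $\dot\gamma_{v_i}(-T)\in E$, and in the limit $\dot\gamma_v(-T)\in E$. Hence $\gamma_v([-T,\infty))\subset\fS_{\gamma_v(-T)}\subset\Omega$. Letting $T\to\infty$ proves $(*)$.

By $(*)$, the free vectors form a closed subset of $E$. They also form an open subset, because meeting the compact set $H$ is a closed condition on a geodesic of $\M$.

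If $S_x$ is not a line, then $E_x$ is connected by convexity. If $S_x$ is a line, then both its unit vectors are free, since $\fS_x\subset\Omega$. So at each point either all vectors of $E_x$ are free or none is. The projection $E\to\Omega$ is proper, so the two corresponding subsets of $\Omega$ are closed.

Moreover, $\Omega$ is connected. Each $x\in\Omega$ is joined by a ray of $\fS_x$ to the complement of a large ball containing $H$, and this complement is connected because $n\ge2$.

Thus, if one vector is free, all are. In that case choose $x_i\in\Omega$ converging to a point $q\in\partial H$, and $v_i\in E_{x_i}$. A subsequence of the $v_i$ converges to a vector based at $q\in H$, which contradicts $(*)$.
\end{proof}

\section{Proof of Corollaries~\ref{cor:optimal} and~\ref{cor:monotone}}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
If $D$ is an entailment field, it is optimal by Theorem~\ref{thm:shadow}. Conversely, for each $q\in H$ the rays $\R_+\nabla d_q(x)$ form an entailment field; they avoid $H$ because $H$ is convex. An optimal field contains all these fields, so it contains $D$. By Theorem~\ref{thm:shadow} it equals $D$.

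Transitivity of hyperbolic shadows is due to \citet{yu}, and we include the short verification. In $\R^n$ or in the Klein model, $D_x=\R_+(x-H)$ is a closed convex cone. If $y=x+a(x-q)$ and $z=y+b(y-q')$ with $a,b\ge0$ and $q,q'\in H$, then
\[
z-x=a(1+b)(x-q)+b(x-q')\in D_x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
By the law of sines, $\sigma(r)\sin\angle(\dot\gamma,\nabla r)$ is constant along a geodesic $\gamma$, with value $\sigma(d(O,\gamma))$. This identifies the cones $D_x$, and Theorem~\ref{thm:shadow} gives $h\le\sigma(\rho)$.

Let $\rho<s<t$, and let $v$ attain the maximum in $h(t)$. By Theorem~\ref{thm:shadow} the backward half of $\gamma_v$ reaches $H$, and before doing so it crosses $\{r=s\}$. By Lemma~\ref{lem:backward}, $\dot\gamma_v$ belongs to the field at the crossing. Hence $h(s)\ge h(t)$.
\end{proof}

\paragraph{Horoballs.} Theorem~\ref{thm:shadow} and Corollary~\ref{cor:optimal} also hold for a closed horoball $H\subset\D^n$. Compactness was used three times in appendix~\ref{app:shadow}. First, in $(*)$, the limit geodesic now misses the interior of $H$, so it meets $H$ at most once and still has $\gamma_v(-T)\in\Omega$ for large $T$. Second, in the Klein model a geodesic meets $H$ exactly when its Euclidean closure meets the compact ellipsoid $\overline H$, which is a closed condition. Third, $\Omega$ is still connected. The computation above then applies to $D_x=\R_+(x-\overline H)$.

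\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

\begin{proof}
By Corollary~\ref{cor:optimal}, we must decide when $D$ is an entailment field. Let $\Sigma$ be the unit tangent bundle of $\partial H$, and let $A_x$ be the set of unit vectors of $D_x$. For $v\in\Sigma$, let $N$ be the Jacobi field along $\gamma_v$ with $N(0)=0$ and $N'(0)=\nu$. It is orthogonal to $\dot\gamma_v$, and non-zero at positive times.

\paragraph{The boundary of a shadow.} A geodesic that meets $H$ without being tangent to $\partial H$ enters the interior of $H$. So every boundary point of $A_x$ has the form $\dot\gamma_v(s)$ with $v\in\Sigma$, $s>0$ and $x=\gamma_v(s)$.

Conversely, fix such $v$ and $s$, and let $\phi$ be the signed distance to $\partial H$, negative inside. The function $\phi\circ\gamma_v$ has a non-degenerate minimum at $0$, and $\gamma_v$ meets $H$ nowhere else. For unit vectors $w$ near $\dot\gamma_v(s)$, the function $\tau\mapsto\phi(\gamma_w(-\tau))$ thus has a unique minimum point $\tau(w)$ near $s$. Both $\tau(w)$ and the minimum value $G(w)$ are smooth, and $w$ belongs to $D$ exactly when $G(w)\le0$.

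A variation of $w$ with fixed base point gives a Jacobi field $J$ along $\gamma_v$ with $J(s)=0$. The derivative of $G$ along this variation is
\[
\inp{J(0)}{\nu}=\big(\inp{J}{N'}-\inp{J'}{N}\big)(0)=-\inp{J'(s)}{N(s)} .
\]
Hence $\dot\gamma_v(s)$ is a smooth boundary point of $A_x$ and of $D_x$, with inward normal $N(s)$. Moreover, $(s,v)\mapsto\dot\gamma_v(s)$ is a diffeomorphism from $\mathcal N:=(0,\infty)\times\Sigma$ onto $\bigcup_x\partial A_x$, with inverse $w\mapsto(\tau(w),\dot\gamma_w(-\tau(w)))$.

Applying $\exp_x$, we see that for $t>s$ the point $y=\gamma_v(t)$ is a smooth boundary point of $\fD_x$, with tangent hyperplane
\begin{equation}\label{eq:tangent}
L=\{J(t):\ J\text{ Jacobi},\ J(s)=0,\ J'(s)\perp N(s)\}.
\end{equation}

\paragraph{Necessity.} Suppose that $D$ is transitive. Then $\fD_y\subseteq\fD_x$, so $D_y$ lies on one side of $L$. The hyperplane $L$ contains $\dot\gamma_v(t)$, which is a smooth boundary point of $D_y$ with normal $N(t)$. Hence $L=N(t)^\perp$.

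Every field $J$ in Eq.~\ref{eq:tangent} therefore satisfies $\inp{J(t)}{N(t)}=0$ for all $t\ge s$. Differentiate twice at $t=s$. Since $J(s)=J''(s)=0$, we get $\inp{J'(s)}{N'(s)}=0$. As $J'(s)$ is an arbitrary vector orthogonal to $N(s)$, it follows that $N'(s)\in\R N(s)$, for every $s>0$. So $N/|N|$ is parallel, and its limit at $0$ is $\nu$. Thus $N=|N|\,\nu_v$, and the Jacobi equation gives Eq.~\ref{eq:criterion} for $t>0$. The case $t=0$ follows by continuity.

\paragraph{Sufficiency: convexity.} Suppose now that $R(\nu_v,\dot\gamma_v)\dot\gamma_v=k_v\nu_v$, where necessarily $k_v\le0$. By symmetry of this operator, for every Jacobi field $J$ along $\gamma_v$ the function $j:=\inp{J}{\nu_v}$ solves
\begin{equation}\label{eq:scalar}
j''+k_vj=0\qquad(t\ge0).
\end{equation}
Let $f_v$ be the solution with $f_v(0)=0$ and $f_v'(0)=1$. Then $f_v(t)>0$ for $t>0$, and $N=f_v\nu_v$.

The set $A_x$ is compact and connected, being a continuous image of $H$. It lies in the open hemisphere centered at the gradient of $d(\cdot,H)$, since this function is convex and vanishes on $H$. For $n=2$ this already shows that $D_x$ is convex.

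Let $n\ge3$. Define $\Gamma:\mathcal N\to T\M\cong T^*\M$ by $\Gamma(t,v):=\nu_v(t)$, and let $\eta$ be the pullback under $\Gamma$ of the tautological one-form. Then $\eta(\partial_t)=\inp{\nu_v}{\dot\gamma_v}=0$. A vector $Z\in T_v\Sigma$ with projection $w\in T\partial H$ gives a Jacobi field with $j(0)=0$ and $j'(0)=-\II(v,w)$, and $\eta(Z)=j(t)$. By Eq.~\ref{eq:scalar},
\[
\eta=-f_v(t)\,\vartheta,\qquad\text{where }\vartheta(Z):=\II(v,w).
\]
The map $v\mapsto\II(v,\cdot)$ identifies $\Sigma$ with the unit cotangent bundle of a Riemannian metric on $\partial H$, and $\vartheta$ with its canonical contact form. So $d\vartheta$ is non-degenerate on $\ker\vartheta\subset T\Sigma$.

Suppose that $d\Gamma(c\,\partial_t+Z)=0$. This vector then lies in the kernels of both $\eta$ and $d\eta$. The first fact gives $\vartheta(Z)=0$. The second gives $d\vartheta(Z,Z')=0$ for all $Z'\in\ker\vartheta$, so $Z=0$. Then $c=0$, since $\partial_t$ moves the base point. Thus $\Gamma$ is an immersion.

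The restriction of $\Gamma$ to $\partial A_x$ is the inward unit normal of this hypersurface of the unit sphere. Its differential is injective, so the second fundamental form of $\partial A_x$ is non-degenerate. The signature of this form is constant on the connected manifold $\mathcal N$. The form is positive definite at a point of $A_x$ farthest from the center of the hemisphere, hence everywhere. So $A_x$ is locally convex, and Tietze's theorem shows that $D_x$ is convex.

\paragraph{Sufficiency: transitivity.} Let $y\neq x$ be a boundary point of $\fD_x$, and write $x=\gamma_v(s)$, $y=\gamma_v(t)$ as above. The fields in Eq.~\ref{eq:tangent} have $j(s)=j'(s)=0$, so $j\equiv0$ and $L=\nu_v(t)^\perp$. The field with $J(s)=0$ and $J'(s)=\nu_v(s)$ points into $\fD_x$ at $y$, and it has $j(t)>0$. So $\nu_v(t)$ is the inward normal of $\fD_x$ at $y$. It is also an inward normal of the convex cone $D_y$, whence
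\[
\inp{\nabla d_q(y)}{\nu_v(t)}\ge0\qquad\text{for all }q\in H .
\]
This is Nagumo's condition at $y$ for the vector field $\nabla d_q$ and the closed set $\fD_x\subset\Omega$. The condition is clear at interior points and at the apex $x$. So $\fD_x$ is forward invariant under every $\nabla d_q$. For any $y\in\fD_x$, the cone $\fD_y$ is the union of the forward integral curves of these fields from $y$. Hence $\fD_y\subseteq\fD_x$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rigid}}\label{app:rigid}

\begin{proof}
The vector in Eq.~\ref{eq:criterion} is orthogonal to $\dot\gamma_v$, which gives (i). In (ii), $v$ and $\nu=\nabla r$ are tangent to a totally geodesic surface through $O$, so the same argument applies. The aperture follows from Clairaut's relation: $\varphi(r)\sin\angle(\dot\gamma,\nabla r)$ is constant along geodesics.

One direction of (iii) is in Corollary~\ref{cor:optimal}. For the other, let $v,\nu$ be orthonormal vectors at a point $q$. The ball of radius $\rho$ centered at $\exp_q(-\rho\nu)$ has outer normal $\nu$ at $q$. By Eq.~\ref{eq:criterion} at $t=0$, every unit vector $\nu\perp v$ is therefore an eigenvector of $R(\cdot,v)v$. So all planes containing $v$ have the same curvature. Any two planes at $q$ each share a line with some third plane, so the sectional curvature depends only on $q$. By Schur's lemma it is constant.
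\end{proof}

\section{Proof of Theorem~\ref{thm:symmetric}(a)}\label{app:rankone}

The main step is the following lemma.

\begin{lemma}\label{lem:rankone}
In $\KK\mathrm H^m$, let $K:=\sinh2\rho$. The round field with $\sin\psi=K/\sinh2r$ is transitive.
\end{lemma}

\begin{proof}
Put $F:=\cosh^2r$ and $p:=\nabla F=\sinh(2r)\nabla r$, so that $|p|^2=4F(F-1)$. At each point of $\Omega$, the cone is generated by the closed ball of radius $K<|p|$ around $p$. By convexity $r$ increases along the rays of $\fS_x$, so $\fS_x\subset\Omega$.

Let $y\in\fS_x\setminus\{x\}$ and $z\in\fS_y$. Let $\gamma$ be the unit-speed geodesic from $x$ through $y$, parametrized so that $\gamma(0)$ is its closest point to $O$. Then $x=\gamma(t_x)$ and $y=\gamma(t_y)$ with $0<t_x<t_y$. If $z$ lies on $\gamma$, it lies at or beyond $y$, and so $z\in\fS_x$. We assume from now on that $z\notin\gamma$.

\paragraph{The gradient along $\gamma$.} Work in a parallel frame in which $v:=\dot\gamma=(1,0)$. Eq.~\ref{eq:hessian} gives
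\[
p'=2\cosh^2(r)\,v+2\sinh^2(r)\,\Pi_pv=2Fv+\frac{|p|^2}{2F}\,\Pi_pv .
\]
Set $\xi:=(p_0-p_*)/(2F)\in\KK$. By Eq.~\ref{eq:projection},
\begin{equation}\label{eq:ode}
F'=p_0,\qquad p_0'=2F+\frac{p_0^2+|p_*|^2}{2F},\qquad p_*'=0,\qquad p_1'=p_1\xi .
\end{equation}
Hence $(|p_1|^2)'=|p_1|^2F'/F$, so $|p_1|^2=4\mu F$ for a constant $\mu$. It follows that $F''=4F-2-2\mu$. Since $F'(0)=0$, writing $F_0:=F(0)$ we obtain
\[
F=F_0+A\sinh^2t,\qquad p_0=A\sinh2t,\qquad A=\tfrac12F''(0)=F_0+\frac{|p_*|^2}{4F_0}.
\]
For $t>0$ define $\theta\in(0,1)$ by $\theta^2:=1-F_0/F=A\sinh^2(t)/F$. Then
\begin{equation}\label{eq:xi}
\xi_0=\theta^2\coth t,\qquad
\frac{\xi_0^2}{\theta^2}=1+\frac{A-F_0}{F}=1+\frac{|\xi_*|^2}{1-\theta^2},\qquad
p_0'\ge p_0\coth t .
\end{equation}
Since $v\in S_x$, we have $|p_1|^2+|p_*|^2\le K^2$ at time $t_x$. The same holds at time $0$, where $F$ is smaller. As $|p_1(0)|^2=(1-\theta^2)|p_1(t)|^2$, this gives
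\begin{equation}\label{eq:constraint}
|p_1|^2+|p_*|^2\le K^2+\theta^2|p_1|^2\qquad\text{for all }t>0 .
\end{equation}

\paragraph{Enlarging the cones.} The vector $v$ may leave the cones between $x$ and $y$, so we follow their convex hulls with $v$. Let $u(t)$ be the unit vector at $\gamma(t)$ pointing to $z$, and put
\[
\delta(t):=\min_{\alpha,\lambda\ge0}|p-\alpha u+\lambda v| .
\]
The vectors $u,v$ are linearly independent, so the minimum is attained and $\delta$ is continuous. Since $z\in\fS_y$, we have $\delta(t_y)\le K$. At a given time, let $\alpha,\lambda$ be the minimizers, and put $U:=\alpha u$ and $N:=p-U+\lambda v$. Minimality gives
\begin{equation}\label{eq:kkt}
\inp{N}{U}=0,\qquad N_0\ge0,\qquad \lambda N_0=0 .
\end{equation}
We claim that for $t\in[t_x,t_y]$,
\begin{equation}\label{eq:claim}
\delta(t)\ge K\quad\Longrightarrow\quad Q:=\inp{N}{p'-\alpha u'}\ge0 .
\end{equation}

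This claim implies the lemma. Keeping $\alpha$ and $\lambda$ fixed shows that $\delta(t-h)^2\le\delta(t)^2-2hQ+o(h)$ as $h\downarrow0$. So, in reversed time, the continuous function $\delta^2$ has non-positive upper right Dini derivative wherever it exceeds $K^2$. Therefore $\delta(t_x)\le K$. At time $t_x$ we then have $\alpha u=(p-N)+\lambda v$ with $|N|\le K$. Both summands lie in $S_x$, and the first has positive inner product with $p$. Hence $\alpha>0$ and $u\in S_x$, that is, $z\in\fS_x$.

\paragraph{Splitting the derivative.} We now prove Eq.~\ref{eq:claim}. Let $d:=d(\gamma(t),z)$ and $\chi:=\tanh(d)(u_0-u_*)\in\KK$. Since $u=-\nabla d_z$, Eq.~\ref{eq:hessian} gives
\[
-u'=\coth(d)\,v+\tanh(d)\,\Pi_uv-2\coth(2d)\,u_0u .
\]
The last term does not contribute to $Q$, by Eq.~\ref{eq:kkt}. Eqs.~\ref{eq:projection} and~\ref{eq:ode} then yield
\begin{align*}
Q&=N_0\Big(p_0'+\alpha\coth d+\alpha(u_0^2+|u_*|^2)\tanh d\Big)+Q_1,\\
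Q_1&:=\inp{p_1-U_1}{\,p_1\xi+U_1\chi}.
\end{align*}
Using Eq.~\ref{eq:xi} and $\coth d+u_0^2\tanh d\ge2|u_0|$, we get
\begin{equation}\label{eq:Q}
Q\ge N_0\,(p_0\coth t+2|U_0|)+Q_1 .
\end{equation}
By Eq.~\ref{eq:algebra},
\begin{equation}\label{eq:Q1}
Q_1=\xi_0|p_1|^2-\chi_0|U_1|^2+\inp{p_1}{U_1(\chi-\bar\xi)} .
\end{equation}

Put $P:=\theta|p_1|$ and $W:=(|U_1|^2+|U_*|^2)^{1/2}$. The decomposition $p=N+(U-\lambda v)$ is orthogonal by Eq.~\ref{eq:kkt}, so $|p|^2=\delta^2+(U_0-\lambda)^2+W^2$. From $\delta\ge K$ and Eq.~\ref{eq:constraint} we deduce
\begin{equation}\label{eq:W}
W^2-P^2\le p_0^2-(U_0-\lambda)^2=N_0(p_0+U_0-\lambda)=N_0(p_0+U_0).
\end{equation}

\paragraph{A scalar inequality.} Write $|u_1|=\ell c$ and $|u_*|=\ell s$, where $\ell:=(1-u_0^2)^{1/2}>0$, $c,s\ge0$ and $c^2+s^2=1$. Then $|U_1|=cW$. With $\beta:=\theta c$, we show that
\begin{equation}\label{eq:key}
\beta\,|\chi-\bar\xi|\le\xi_0-\beta^2\chi_0 .
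\end{equation}
The right side is non-negative, since $\xi_0\ge\theta$ by Eq.~\ref{eq:xi} and $|\chi_0|\le1$. After squaring, Eq.~\ref{eq:key} becomes
\[
(1-\beta^2)(\xi_0^2-\beta^2\chi_0^2)\ge\beta^2|\chi_*+\xi_*|^2 .
\]
By Eq.~\ref{eq:xi} and $\chi_0^2\le1-\ell^2$, the two factors on the left satisfy
\[
1-\beta^2=(1-\theta^2)c^2+s^2,\qquad
\xi_0^2-\beta^2\chi_0^2\ge\theta^2\Big(\frac{|\xi_*|^2}{1-\theta^2}+c^2\ell^2\Big).
\]
By the Cauchy--Schwarz inequality their product is at least
\[
\theta^2\big(c|\xi_*|+sc\ell\big)^2=\beta^2\big(|\xi_*|+|u_*|\big)^2 .
\]
Since $|\chi_*|\le|u_*|$, this proves Eq.~\ref{eq:key}.

\paragraph{End of the proof of the claim.} Combining Eqs.~\ref{eq:Q1} and~\ref{eq:key} with $\xi_0=\theta^2\coth t$ gives
\begin{align*}
Q_1&\ge P^2\coth t-c^2\chi_0W^2-PW(\coth t-c^2\chi_0)\\
&=(P-W)(P\coth t+c^2\chi_0W).
\end{align*}
If $W\le P$, both factors are non-negative, and $Q\ge0$ by Eq.~\ref{eq:Q}.

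If $W>P$, then $N_0>0$ by Eq.~\ref{eq:W}. So $\lambda=0$ and $U_0=p_0-N_0<p_0$. In this case
\[
P\coth t+c^2\chi_0W\le P\coth t+W\le\tfrac12(1+\coth t)(P+W),
\]
and Eq.~\ref{eq:W} gives $Q_1\ge-\frac12(1+\coth t)N_0(p_0+U_0)$. Finally,
\[
\tfrac12(1+\coth t)(p_0+U_0)=p_0\coth t+U_0-\tfrac12(\coth t-1)(p_0-U_0)\le p_0\coth t+U_0 .
\]
So Eq.~\ref{eq:Q} again gives $Q\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}(a)]
Eq.~\ref{eq:closed} defines an entailment field by Corollary~\ref{cor:monotone} and Lemma~\ref{lem:rankone}. Denote its cones by $\fS^\rho_x$, and let $\fS^0_x$ be the radial ray from $x$.

Let $S$ be any round entailment field and $x\in\Omega$. The points $O$ and $x$ lie in a complete totally geodesic plane of constant curvature $0$, $-1$ or $-4$, according to the case. Intersecting the cones with this plane gives a round entailment field on it, with the same half-apertures. Corollary~\ref{cor:monotone} shows that $\sigma(r(x))\sin\psi(x)\le\sigma(\rho)$. If $\psi=\tilde\psi(r)$, it also shows that $\sigma\sin\tilde\psi$ is non-increasing.

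Conversely, let $\tilde\psi$ be continuous with $\sigma\sin\tilde\psi$ non-increasing. Letting $r\downarrow\rho$ shows that this function is at most $\sigma(\rho)$. Given $x$, choose $\rho'\in[0,\rho]$ with $\sigma(\rho')=\sigma(r(x))\sin\psi(x)$. Any $y\in\fS_x$ has $r(y)\ge r(x)$, so
\[
\fS_y\subseteq\fS_y^{\rho'}\subseteq\fS_x^{\rho'}=\fS_x.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:symmetric}(b)}\label{app:higher}

\begin{proof}
The radial rays form an entailment field, so we only need to show that $\psi\equiv0$ is forced. As above, a round entailment field restricts to any complete totally geodesic submanifold through $O$. By Section~\ref{ssec:symmetric} we may thus assume that $\M=\D^2\times\R$ and $O=(0,0)$. Theorem~\ref{thm:shadow} gives $\psi<\pi/2$ on $\Omega$, since every non-zero vector of $D_x$ has positive inner product with $\nabla r$.

Let $x=(\bar x,z)\in\Omega$, with $a:=d(0,\bar x)>0$ and $z>0$. Describe a unit vector at $x$ by its latitude $\theta$ above the factor $\D^2$ and its azimuth $\omega$, measured from the outward radial direction in $\D^2$. The axis has azimuth $0$ and latitude $\theta_0:=\arctan(z/a)$. The unit vectors of $S_x$ form the cap $\{g\ge\cos\psi(x)\}$, where
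\[
g(\omega,\theta):=\frac{a\cos\omega\cos\theta+z\sin\theta}{r(x)},\qquad
\partial_\theta g=\frac{\cos\theta}{r(x)}\,(z-a\cos\omega\tan\theta).
\]

\paragraph{Narrow caps are impossible.} Suppose that $0<\psi(x)<\pi/2-\theta_0$, so that the cap contains neither pole. Take a boundary direction $(\omega,\theta)$. Let $y=(\bar y,z+L\tan\theta)$ be the point on its ray with $d(\bar x,\bar y)=L$. The radial ray from $y$ lies in $\fS_y\subseteq\fS_x$. The directions from $x$ to far points of this ray converge to a direction $(\omega_L,\theta_L)$, which therefore belongs to the cap. Here $\omega_L$ is the azimuth of the ideal endpoint of the ray from $0$ through $\bar y$, and
\[
\tan\theta_L=\frac{z+L\tan\theta}{d(0,\bar y)} .
\]

Let $L\to\infty$. In the Poincar\'e disk, $\bar y$ is within Euclidean distance $O(e^{-L})$ of that ideal endpoint, and also of the endpoint of the ray from $\bar x$ through $\bar y$. Hence $\omega_L=\omega+O(e^{-L})$. The law of cosines gives
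\[
d(0,\bar y)=L+B(\omega)+o(1),\qquad B(\omega):=\log(\cosh a+\sinh a\cos\omega).
\]
So $\tan\theta_L=\tan\theta+(z-B(\omega)\tan\theta+o(1))/L$. Since $g(\omega_L,\theta_L)\ge g(\omega,\theta)$, the term of order $1/L$ shows that
\begin{equation}\label{eq:sign}
\partial_\theta g(\omega,\theta)\,\big(z-B(\omega)\tan\theta\big)\ge0\qquad\text{on the boundary of the cap.}
\end{equation}

Consider the boundary point of largest azimuth. It satisfies $\sin\omega=\sin\psi(x)/\cos\theta_0$ with $0<\omega<\pi/2$. A meridian touches the cap there, and nearby meridians that meet the cap cross its boundary once upwards and once downwards. So $\partial_\theta g$ vanishes at this point and changes sign along the boundary. In particular $z=a\cos\omega\tan\theta$ there, and $\tan\theta>0$. By strict convexity of the exponential,
\[
e^{B(\omega)}=\frac{1+\cos\omega}{2}\,e^{a}+\frac{1-\cos\omega}{2}\,e^{-a}>e^{a\cos\omega}.
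\]
So the second factor in Eq.~\ref{eq:sign} is strictly negative near this point, while the first takes both signs. This is a contradiction.

\paragraph{Wide caps are impossible.} The connected region $\Omega_+:=\Omega\cap\{a>0,\ z>0\}$ is thus the disjoint union of its two closed subsets $\{\psi=0\}$ and $\{\psi\ge\pi/2-\theta_0\}$. Near a point of $\Omega$ with $z=0$ we have $\psi<\pi/2-\theta_0$, by continuity. Hence $\psi=0$ on $\Omega_+$. The same argument applies to $z<0$, and continuity gives $\psi\equiv0$ on $\Omega$.
\end{proof}

\end{document}
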